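# AveBoost(μ): How Fast Can Boosting with Averaged Distributions Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** AveBoost2 [10] trains each base model on a running average of distributions. Its training error bound decays like a small power of the number $T$ of base models, whereas AdaBoost's decays exponentially. We ask how much of this loss is forced by averaging. If the base learner only guarantees error $\epsilon<1/2$, we show that the best training error achievable with running averages is $\Theta(T^{-(1-2\epsilon)/(2\epsilon)})$. This exponent is linear in the edge, while AveBoost2's is quadratic. Suppose instead that the base learner comes within $\xi$ of the best model in a class that always offers error at most $1/2-\gamma$. For small $\xi$, the best exponent is then $(1+O(\gamma))\gamma^2/(2\xi)$. One algorithm attains both rates. We also determine exactly, for all $\gamma$ and $\xi$, the optimal error exponent of boosting as a function of the total distance that its distribution travels.

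## 1 Introduction

AdaBoost [4] builds an ensemble one model at a time, and after each model it moves half of the total weight onto that model's mistakes. Oza [9, 10] proposed a gentler rule, in which each new distribution $\mathbf c_t$ only enters a running average:

$$\mathbf d_{t+1}=\frac{t\,\mathbf d_t+\mathbf c_t}{t+1}.\tag{1}$$

This rule also describes any training set that grows by equal batches and never discards one. For his algorithm, AveBoost2, Oza proved a training error bound weaker than AdaBoost's, and he attributed the difference to the regularizing effect of averaging.

However, AveBoost2 makes just one of many possible choices of $\mathbf c_t$. *What is the lowest training error that any algorithm obeying (1) can guarantee?* We find that the answer depends on a quantity that plays no separate role in AdaBoost's bound: the *slack* between the model that the base learner returns and the best model it could have returned. Without slack, averaging costs nothing. With any positive slack, the worst-case error decays only polynomially. We determine the exponent exactly when the slack is large, and within a factor $\min\{1+\gamma,1.21\}$ otherwise.

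To our knowledge, this question has not been studied. Freund [3] found the optimal number of rounds for unrestricted boosting, using base models with independent mistakes. Our general lower bound replaces them with mistakes that follow a slow Markov chain. Later work analyzes particular small step sizes [12] or restricts adaptivity [7]. Shirali, Abebe, and Hardt [11] study approximate risk minimizers trained on accumulating data. In their sequential scheme, $\mathbf c_t$ is the underlying distribution conditioned on the latest mistakes, and they show that the error can stall at order $\epsilon^2$.

Our algorithm borrows two ideas from convex optimization. Nesterov and Shikhman [8] and Cutkosky [1] showed that exact subgradients can be queried at running averages, and our zero-slack case is essentially an application of their method. Querying between the current iterate and the average iterate is the schedule-free method of Defazio et al. [2]. The new contributions are the lower bounds, which hold for all boosters, and the algorithms that meet them by tuning this interpolation to the slack.

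Section 2 reviews AveBoost2, and Section 3 describes the new algorithm. Section 4 states the theorems, which are proved in the Appendix. Section 5 compares the resulting rates, and Section 6 concludes.

## 2 AveBoost2

The training set is $\{(x_1,y_1),\dots,(x_m,y_m)\}$ with $y_i\in\{-1,+1\}$. The mistake vector $\mathbf e(h)\in\{0,1\}^m$ marks the examples that a model $h$ misclassifies.

AveBoost2 starts from the uniform distribution $\mathbf d_1$. In round $t$, it passes $\mathbf d_t$ to the base learner $L_b$ and receives a model $h_t$ with error $\epsilon_t=\mathbf d_t\cdot\mathbf e(h_t)$. It then applies (1) with $\mathbf c_t$ equal to AdaBoost's update of $\mathbf d_t$. The weights of the misclassified and the correctly classified examples are thereby multiplied by

$$\frac{t+\frac1{2\epsilon_t}}{t+1}\qquad\text{and}\qquad\frac{t+\frac1{2(1-\epsilon_t)}}{t+1},\tag{2}$$

respectively. The product of these two numbers is

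$$1+\kappa_2(\epsilon_t)\frac{2t+1}{(t+1)^2},\qquad\text{where }\ \kappa_2(x)=\frac{(1-2x)^2}{4x(1-x)}.\tag{3}$$

Theorem 1 of [10] bounds the training error by the product over $t$ of the inverse square roots of (3). If every $\epsilon_t$ equals $\epsilon$, this bound is $\Theta(T^{-\kappa_2(\epsilon)})$.

## 3 AveBoost(μ) algorithm

Figure 1 gives the new algorithm. The base learner sees only the running average $\mathbf d_t$, but its models are scored against a second distribution $\mathbf z_t$, which moves faster.

> **AveBoost($\mu$)**, with parameter $\mu\in[0,1]$
>
> Let $\mathbf d_1=\mathbf z_1$ be uniform. For $t=1,\dots,T$:
>
> 1. Get $h_t$ from $L_b$ using $\mathbf d_t$. Let $a_t=\mathbf z_t\cdot\mathbf e(h_t)$. If $a_t=0$, output $h_t$ and stop.
> 2. If $a_t\ge1/2$, set $\alpha_t=0$ and $\mathbf z_{t+1}=\mathbf z_t$, and go to step 5.
> 3. Set $b_t=\min\left\{\frac12,\frac{\mu t a_t+1}{\mu t+1}\right\}$.
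> 4. Set $\alpha_t=\ln\frac{b_t(1-a_t)}{a_t(1-b_t)}$. Form $\mathbf z_{t+1}$ by multiplying $z_{t,i}$ by $\frac{b_t}{a_t}$ if $h_t(x_i)\ne y_i$, and by $\frac{1-b_t}{1-a_t}$ otherwise.
> 5. Set $\mathbf c_t=(\mu t+1)\mathbf z_{t+1}-\mu t\,\mathbf z_t$ and $\mathbf d_{t+1}=\frac{t\mathbf d_t+\mathbf c_t}{t+1}$.
>
> Output $h_{fin}(x)=\operatorname{sign}\sum_t\alpha_th_t(x)$.

**Fig. 1.** The AveBoost($\mu$) algorithm.

Each $\mathbf c_t$ is a distribution. Its entries sum to 1, and $\mathbf c_t=\mathbf z_t$ if $a_t\ge 1/2$. Otherwise, its entries are nonnegative on the mistakes because $b_t\ge a_t$, and elsewhere because $(\mu t+1)(1-b_t)\ge\mu t(1-a_t)$. Induction on $t$ gives

$$t\,\mathbf d_t=\mu t\,\mathbf z_t+(1-\mu)\sum_{s\le t}\mathbf z_s,\tag{4}$$

which is the interpolation used in [2]. The parameter $\mu$ sets a tradeoff. The distribution $\mathbf z_t$ can move $1/\mu$ times as fast as $\mathbf d_t$, but the base learner's slack is magnified by the same factor.

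## 4 Theory

**Definition 1.** A *booster* is a deterministic algorithm that adaptively passes distributions $\mathbf d_1,\dots,\mathbf d_T$ to $L_b$, with $\mathbf d_1$ uniform. It then chooses any function $\Phi$ and outputs $\Phi(h_1(x),\dots,h_T(x))$. It is an *averaging booster* if (1) holds for some distributions $\mathbf c_t$. Its *movement* is $\sum_{t<T}\frac12\|\mathbf d_{t+1}-\mathbf d_t\|_1$.

**Definition 2.** For a class $H$ of models, let $V(\mathbf w)=\min_{h\in H}\mathbf w\cdot\mathbf e(h)$. We call $L_b$ a *$(p,\xi)$-learner* if there is a class $H$ such that, for every distribution $\mathbf d$ on the training set, $V(\mathbf d)\le p$ and $L_b$ returns some $h\in H$ with $\mathbf d\cdot\mathbf e(h)\le V(\mathbf d)+\xi$.

The booster does not know $H$, and the learner's choice among admissible models may depend on the round. We write $\epsilon=p+\xi$ and $\gamma=1/2-p$, and assume $0<\epsilon<1/2$. Taking $H$ to contain all models shows that a $(0,\epsilon)$-learner is an ordinary weak learner with error at most $\epsilon$.

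Our first result shows that AveBoost2 can be about as slow as its bound, even when the base learner has no slack.

**Theorem 1.** *Let $0<p'<p<1/2$. There is a $c>0$ such that, for every $T$, some training set and some $(p,0)$-learner give AveBoost2 a training error of at least $cT^{-\kappa_2(p')}$.*

For $\xi>0$, define

$$q=\max\left\{\epsilon,\frac{\sqrt p}{\sqrt p+\sqrt{1-p}}\right\},\qquad \mu=\frac{\xi}{q-p},\qquad K=\frac{1-2q}{2\mu q(1-q)}.$$

Explicitly,

$$K=\frac{1-2\epsilon}{2\epsilon(1-\epsilon)}\ \text{ if } q=\epsilon,\qquad\qquad K=\frac{1-2\sqrt{p(1-p)}}{2\xi}\ \text{ if } q>\epsilon.$$

For $\xi=0$, set $q=p$ and $\mu=0$. From here on, unspecified constants depend only on $p$ and $\xi$.

**Theorem 2.** *With any $(p,\xi)$-learner, the training error of AveBoost($\mu$) is at most*

$$\prod_{t=1}^T\sqrt{\frac{q(1-q)}{q_t(1-q_t)}},\qquad q_t=\min\left\{\frac12,\frac{\mu tq+1}{\mu t+1}\right\}.$$

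*This is $O(T^{-(1-q)K})$ if $\xi>0$. It equals AdaBoost's bound $(2\sqrt{p(1-p)})^T$ if $\xi=0$.*

For an ordinary weak learner we have $\mu=1$, so the algorithm needs no knowledge of $\epsilon$, and the exponent is $(1-2\epsilon)/(2\epsilon)$. The next theorem shows that this rate is optimal up to a constant factor. Call a training set *balanced* if its inputs are distinct and half of its labels are positive.

**Theorem 3.** *For every averaging booster, every $T$, and every balanced training set of size $m$, some $(0,\epsilon)$-learner forces a training error of at least*

$$\epsilon\,T^{-(1-2\epsilon)/(2\epsilon)}-\frac{3}{(1-2\epsilon)m}.$$

Thus the best averaging booster needs $\Theta(m^{2\epsilon/(1-2\epsilon)})$ rounds to fit $m$ examples in the worst case. We now give the lower bound for arbitrary slack.

**Theorem 4.** *Let $\xi>0$. There are constants $c,C>0$ such that the following holds for every $T\ge1$ and $\Lambda\ge0$, on every sufficiently large balanced training set.*

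*(a) Against any $T$-round booster whose movement is always at most $\Lambda$, some $(p,\xi)$-learner forces a training error of at least $c\exp(-K\Lambda-C\sqrt\Lambda)$.*

*(b) Against any $T$-round averaging booster, some $(p,\xi)$-learner forces a training error of at least $c\,T^{-(1-\epsilon)K}\exp(-C\sqrt{\ln T})$.*

The learner in the proof redraws its mistakes just fast enough to stay within $\xi$ of the models it has not yet revealed. A slowly moving distribution lets it redraw slowly, so successive models say little that is new about the labels. The bound in part (a) does not depend on the number of rounds, and its exponent is exact.

**Theorem 5.** *Let $\xi>0$. For every sufficiently large $\Lambda$, there is a booster that, with any $(p,\xi)$-learner, uses $O(\Lambda^{3/2})$ rounds, has movement at most $\Lambda$, and outputs a weighted vote with training error at most $\exp(-K\Lambda+O(\sqrt\Lambda))$.*

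## 5 Comparison of Rates

By Theorems 2 and 4, the best exponent of an averaging booster lies between $(1-q)K$ and $(1-\epsilon)K$. These coincide when $q=\epsilon$. Otherwise their ratio is at most

$$\frac{1-p}{1-q}=\frac12+\gamma+\sqrt{\tfrac14-\gamma^2}\le\min\left\{1+\gamma,\frac{1+\sqrt2}2\right\}.$$

For small $\gamma$, the two regimes meet at $\xi\approx\gamma/2$. Above that point, the exponent depends only on $\epsilon$, so knowing that the learner is nearly optimal does not help. Below it, the exponent is $(1+O(\gamma))\gamma^2/(2\xi)$. By Theorem 1, AveBoost2's worst-case exponent never exceeds $\kappa_2(p)\approx4\gamma^2$, however small the slack is.

**Table 1.** Exponents $\kappa$ in the training error $T^{-\kappa}$, computed from the formulas above. Larger is better.

| $p$ | $\xi$ | AveBoost2's bound | AveBoost($\mu$) | Limit for all averaging boosters |
|---|---|---|---|---|
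| 0 | 0.25 | 0.333 | 1 | 1 |
| 0 | 0.4 | 0.042 | 0.25 | 0.25 |
| 0.4 | 0.05 | 0.010 | 0.111 | 0.111 |
| 0.4 | 0.01 | 0.033 | 0.556 | 0.596 |
| 0.4 | 0.001 | 0.041 | 5.56 | 6.05 |

## 6 Conclusions

Averaging alone does not slow boosting down. With an exact base learner, an averaging booster meets AdaBoost's bound on any labels that the class can weakly fit, including noisy ones. The slowdown comes from averaging combined with slack, and the constant $K$ measures it.

We have not closed the small gap between the two exponents for averaging boosters when $q>\epsilon$. Unlike Theorem 3, Theorem 4 uses training sets that are exponentially large in $T$. All of our results concern training error, and we make no claim about test error.

## Appendix: Proofs

### Proof of Theorem 1

Choose integers $k,l,N$ with $p'<k/N<l/N\le p$. Choose $\eta>0$ with $(1-\eta)k/N\ge p'$ and $k/N+\eta\le l/N$. Let $c=\eta\sqrt{p'}/4$, and let $\delta$ be a rational number between $cT^{-\kappa_2(p')}$ and twice that value.

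The training set has three parts: a group of positive examples, a group of negative examples, and a bulk. Each group is a fraction $\delta$ of the set. Every example carries a vector $(u_0,\dots,u_T)\in\{0,\dots,N-1\}^{T+1}$, and within each part all vectors occur equally often. The class $H$ has two kinds of models.

- For $0\le j<N$, the model $f_j$ errs exactly when $(u_0+j)\bmod N<l$. Averaging over $j$ shows that $V(\mathbf d)\le l/N\le p$ for all $\mathbf d$.
- For $1\le t\le T$, the model $g_{t,\pm}$ predicts $\pm1$ on both groups, and errs on a bulk example exactly when $u_t<k$.

In round $t$, the learner returns $g_{t,\pm}$ with the sign of the heavier group.

Suppose inductively that $\epsilon_s\in[p',l/N]$ for all $s<t$. The lighter group always receives the larger multiplier in (2), and the ratio of the multipliers is at most $1/p'$. So the two group weights stay within a factor $1/p'$ of each other. By (3), their product is at most $\delta^2T^{2\kappa_2(p')}$. Their sum is therefore at most $2\delta T^{\kappa_2(p')}/\sqrt{p'}\le\eta$.

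Under $\mathbf d_t$ conditioned on the bulk, the coordinates are independent. The event $u_s<k$ has probability at least $k/N$, with equality for $s\ge t$. Hence the returned model is best among all the $g_{s,\pm}$, and $\epsilon_t\in[(1-\eta)k/N,\,k/N+\eta]\subseteq[p',l/N]$. Since $u_0$ is uniform under $\mathbf d_t$, every $f_j$ has error $l/N$. So the returned model is an exact minimizer.

No returned model distinguishes the two groups, so the final error is at least $\delta$. ∎

### Proof of Theorem 2

Every $\mathbf z_t$ has full support, so $a_t=0$ means that $h_t$ is perfect. Assume that this never happens. We first show that

$$\sum_{s\le t}a_s\le tq\quad\text{for every }t.\tag{5}$$

If $\mu=1$, then $\mathbf z_t=\mathbf d_t$ by (4), and $a_t\le\epsilon=q$.

If $\mu<1$, let $\mathbf Y_t=(1-\mu)\sum_{s\le t}\mathbf z_s$ and $n_t=\mu t+1-\mu$. By (4), $t\mathbf d_t=\mathbf Y_{t-1}+n_t\mathbf z_t$. Thus $\mathbf Y_t$ lies a fraction $(1-\mu)/n_t$ of the way from $\mathbf Y_{t-1}$ to $t\mathbf d_t$. Since $V$ is concave and positively homogeneous,

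$$\begin{aligned}
V(\mathbf Y_t)-V(\mathbf Y_{t-1})&\ge\frac{1-\mu}{n_t}\big(V(t\mathbf d_t)-V(\mathbf Y_{t-1})\big)\\
&\ge\frac{1-\mu}{n_t}\big(t\mathbf d_t\cdot\mathbf e(h_t)-t\xi-\mathbf Y_{t-1}\cdot\mathbf e(h_t)\big)\\
&\ge(1-\mu)\big(a_t-(q-p)\big).
\end{aligned}$$

The last step uses $t\xi=\mu t(q-p)\le n_t(q-p)$. Summing and using $V(\mathbf Y_t)\le(1-\mu)tp$ gives (5).

Next we apply the potential argument of [4]. Let $Z_t=\sqrt{a_t(1-a_t)/(b_t(1-b_t))}$, or $Z_t=1$ if $a_t\ge1/2$. Then

$$z_{t+1,i}=z_{t,i}\exp\big(-\alpha_ty_ih_t(x_i)/2\big)/Z_t.$$

An example that the vote misclassifies has $z_{T+1,i}\ge1/(m\prod_tZ_t)$. Since $\mathbf z_{T+1}$ is a distribution,

$$\text{training error}\le\prod_tZ_t.\tag{6}$$

Write $\ln Z_t=\phi_t(a_t)$ and $n=\mu t$. The function $\phi_t$ is continuous on $(0,1]$ and vanishes on $[1/2,1]$. For $a<1/2$,

$$\phi_t(a)=\begin{cases}\ln\left(1+\frac1n\right)-\frac12\ln\left(1+\frac1{na}\right)&\text{if }n(1-2a)\ge1,\\[2pt] \frac12\ln\big(4a(1-a)\big)&\text{otherwise,}\end{cases}$$

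and therefore

$$\phi_t'(a)=\min\left\{\frac1{2a(na+1)},\frac{1-2a}{2a(1-a)}\right\}.$$

So $\phi_t$ is concave, and $\phi_t'(q)$ is nonnegative and nonincreasing in $t$. Concavity, followed by summation by parts and (5), gives

$$\sum_t\phi_t(a_t)\le\sum_t\phi_t(q)+\sum_t\phi_t'(q)(a_t-q)\le\sum_t\phi_t(q).$$

This is the stated product bound. If $\mu>0$, then $\phi_t(q)=-\frac{1-2q}{2q\mu t}+O(t^{-2})$, and $\frac{1-2q}{2q\mu}=(1-q)K$. If $\mu=0$, every $q_t$ is $1/2$. ∎

### Proof of Theorem 3

The learner maintains a shrinking set on which its models carry no information, like a hard core in the sense of [5].

Match the examples into pairs with opposite labels, and measure weights by $t\mathbf d_t$. By (1), each round adds a nonnegative vector of total weight 1. The learner keeps a core of $n_t=\lfloor s_t\rfloor$ pairs whose mean pair weight is at most $2\epsilon t/s_t$. Initially $s_1=\epsilon m$, and any $n_1$ pairs qualify. While $n_t\ge1$, define $s_{t+1}$ by

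$$\frac{2\epsilon(t+1)}{s_{t+1}}=\frac{2\epsilon t}{s_t}+\frac1{n_t}.$$

With $k=1/(2\epsilon)>1$, this says that $s_{t+1}=s_t(t+1)/(t+ks_t/n_t)<s_t$. The core's mean weight grows by at most $1/n_t$ in one round. So keeping its $n_{t+1}$ lightest pairs preserves the invariant.

The model $h_t$ is correct outside the core. On the core, it predicts whichever constant label has smaller weighted error. The core has $\mathbf d_t$-weight at most $2\epsilon$, so $h_t$ has error at most $\epsilon$.

Let $\lambda_t=(t+1)/(t+k)$ and $A=2k/(k-1)=2/(1-2\epsilon)$. Since $s_t/n_t\le1+2/s_t$,

$$s_{t+1}\ge\lambda_ts_t-\frac{2k}{t+k}=\lambda_ts_t-A(1-\lambda_t).$$

Hence $s_{t+1}+A\ge\lambda_t(s_t+A)$. Using $\lambda_t\ge e^{-(k-1)/(t+1)}$, we obtain

$$n_t\ge\epsilon m\,t^{-(k-1)}-A-1\ge\epsilon m\,t^{-(k-1)}-\frac3{1-2\epsilon}.$$

If the core becomes empty by round $T$, this shows that the claimed bound is nonpositive. Otherwise all $T$ models are constant on the last core, so the final hypothesis makes at least $n_T$ mistakes. ∎

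### Proof of Theorem 4

**Parameters.** Let $\pi=q^2/(q^2+(1-q)^2)>0$ and $\sigma=\sqrt{\pi(1-\pi)}$. Substitution gives

$$\frac12-\sigma=\frac{(1-2q)(q-\pi)}{2q(1-q)}.$$

Either $q=\epsilon$ or $\pi=p$. In both cases,

$$p\le\pi<\epsilon\qquad\text{and}\qquad K=\frac{1/2-\sigma}{\epsilon-\pi}.\tag{7}$$

Fix $\Delta\in(0,\epsilon-\pi)$. Fix a rational $p'=k/N\in[0,p]$ with $\Delta+\pi-p'<\xi$. Define

$$v_t=\tfrac12\|\mathbf d_{t+1}-\mathbf d_t\|_1\ \text{ in case (a)},\qquad v_t=\frac{1-\pi-\Delta}{t+1}\ \text{ in case (b)},$$

and let $r_t=\Delta/(\Delta+v_t)$. We may assume that the booster obeys its constraint on arbitrary responses, by freezing its distribution when it would otherwise violate it. Then $\sum_{t<T}\ln(1/r_t)\le\sum_{t<T} v_t/\Delta\le S$, where

$$S=\Lambda/\Delta\ \text{ in case (a)},\qquad S=(1-\pi-\Delta)(\ln T)/\Delta\ \text{ in case (b)}.$$

Below, $T,\Lambda,\Delta,N$ are fixed. The symbol $o(1)$ denotes a quantity that tends to zero in probability as $m\to\infty$, uniformly over boosters.

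**Heavy examples.** Let $\theta=m^{-1/(T+1)}$ and

$$R_t=\{i:\ d_{s,i}>\theta^{T+1-s}\text{ for some }s\le t\}.$$

Round $s$ adds at most $\theta^{-(T+1-s)}$ examples to this set. Therefore

$$|R_T|\le T\theta m\qquad\text{and}\qquad\mathbf d_t(R_T\setminus R_t)\le T\theta.\tag{8}$$

**The learner.** Draw independent Bernoulli($\pi$) bits $B_{1,i}$. After seeing $\mathbf d_{t+1}$, independently for each $i$, set $B_{t+1,i}=B_{t,i}$ with probability $r_t$, and otherwise draw a fresh Bernoulli($\pi$) bit. Let $g_t$ be the model that errs on example $i$ exactly when $B_{t,i}=1$ and $i\notin R_t$. In round $t$, the learner returns whichever of $g_1,\dots,g_t$ has the least $\mathbf d_t$-error.

After the run, draw independent uniform $U_i\in\{0,\dots,N-1\}$. For $0\le j<N$, let $f_j$ err on example $i$ exactly when $(U_i+j)\bmod N<k$. Let $H$ consist of all the $g_t$ and $f_j$. Averaging over $j$ shows that $V(\mathbf d)\le p'\le p$ for every distribution $\mathbf d$.

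**The responses have slack at most $\xi$.** Define

$$D_{t,s}=\sum_{i\notin R_t}d_{t,i}(B_{s,i}-\pi).$$

Every weight in this sum is at most $\theta$. Let $t\le s+1$, and condition on everything up to the choice of $\mathbf d_{s+1}$. Then $D_{t,s+1}$ has mean $r_sD_{t,s}$ and variance at most $\theta$. Similarly, $D_{1,1}$ has mean zero and variance at most $\theta$. Chebyshev's inequality gives

$$D_{1,1}=o(1),\qquad D_{t,s+1}=r_sD_{t,s}+o(1)\quad(t\le s+1).\tag{9}$$

We show by induction that $D_{t,t}\le\Delta+o(1)$. Let $u_i=B_{t,i}-\pi$ for $i\notin R_{t+1}$, and let $u_i=0$ otherwise. Then $u_i\in[-\pi,1-\pi]$ and $D_{t+1,t}=\mathbf d_{t+1}\cdot\mathbf u$. By (8), $\mathbf d_t\cdot\mathbf u=D_{t,t}+o(1)$. In cases (a) and (b), respectively,

$$\mathbf d_{t+1}\cdot\mathbf u\le\mathbf d_t\cdot\mathbf u+v_t,\qquad\quad\mathbf d_{t+1}\cdot\mathbf u\le\frac{t\,\mathbf d_t\cdot\mathbf u+1-\pi}{t+1}.$$

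Either way, $D_{t+1,t}\le\Delta+v_t+o(1)$. Since $r_t(\Delta+v_t)=\Delta$, equation (9) completes the induction.

Let $\ell_t=1-\mathbf d_t(R_t)$. The errors under $\mathbf d_t$ are as follows.

- The model $g_t$ has error $\pi\ell_t+D_{t,t}$.
- For $s>t$, the model $g_s$ has error $\pi\ell_t+r_t\cdots r_{s-1}D_{t,t}+o(1)$, by (8) and (9).
- Each $f_j$ has error at least $p'\ell_t-o(1)$, by Chebyshev's inequality applied outside $R_t$.

So the error of $g_t$ exceeds that of any of these models by at most $\Delta+\pi-p'+o(1)$. The returned model is at least as good as $g_1,\dots,g_t$. Hence, with probability tending to 1, all $T$ responses have slack at most $\xi$.

**The responses leave the labels ambiguous.** Let $P$ be the law on $\{0,1\}^T$ of the bit chain with the realized values $r_1,\dots,r_{T-1}$. Consider the fraction of examples with a given label and a given bit history of length $t+1$. Conditionally on the past, its mean is the corresponding fraction for length $t$ times the transition probability, and its variance is at most $1/m$. By induction, the fraction with a given label and full history $\omega$ is $P(\omega)/2+o(1)$.

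Outside $R_T$, a positive example with history $\omega$ and a negative example with history $\mathbf 1-\omega$ receive the same prediction from every $g_t$. So, for every $\Phi$, the training error is at least $\Omega-o(1)$, where

$$\Omega=\tfrac12\sum_\omega\min\{P(\omega),P(\mathbf 1-\omega)\}.$$

To bound $\Omega$, let $P_+$ be the law of the stationary continuous-time chain $(X_s)_{0\le s\le S}$ on $\{-1,+1\}$ that leaves $+1$ at rate $\pi$ and leaves $-1$ at rate $1-\pi$. Let $P_-$ be the law of $-X$. Reading $-1$ as bit 1 and sampling at spacings $\ln(1/r_t)$ turns these laws into $P(\omega)$ and $P(\mathbf 1-\omega)$. Sampling cannot increase total variation distance, so $\Omega\ge\frac12\int\min(dP_+,dP_-)$.

On a path with $J$ jumps, the geometric mean of the two path densities is $\sigma^{J+1}e^{-S/2}$. Let $Q$ be the law of the chain with a uniform start and both rates equal to $\sigma$. Its density is $\frac12\sigma^Je^{-\sigma S}$. The log likelihood ratio is

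$$\mathcal L=\ln\frac{dP_+}{dP_-}=\frac{X_0+X_S}2\ln\frac{1-\pi}\pi+(1-2\pi)\int_0^SX_s\,ds.$$

Under $Q$ we have $\mathbb E[X_sX_{s'}]=e^{-2\sigma|s-s'|}$, and hence $\mathbb E\big(\int_0^S X_s\,ds\big)^2\le S/\sigma$. Jensen's inequality now gives

$$\Omega\ge\sigma e^{-(1/2-\sigma)S}\,\mathbb E_Q\,e^{-|\mathcal L|/2}\ge\pi\exp\left(-\left(\tfrac12-\sigma\right)S-\tfrac12\sqrt{S/\sigma}\right).$$

As $\Delta\uparrow\epsilon-\pi$, equation (7) shows that $(\frac12-\sigma)S$ tends to $K\Lambda$ in case (a), and to $(1-\epsilon)K\ln T$ in case (b). Take $\Delta$ close enough to $\epsilon-\pi$, and then take $m$ large. With positive probability, all responses are admissible and the stated bound holds with $c=\pi/2$ and $C=1/(2\sqrt{\sigma(\epsilon-\pi)})$.

Fix such an outcome, and answer any other query with an exact minimizer over $H$. The booster is deterministic, so it reproduces this run. ∎

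### Proof of Theorem 5

Let $\delta=\Lambda^{-1/2}$, with $\Lambda$ large enough that $q+2\delta\le1/2$. Let $G(x)=\frac{1-2x}{2x(1-x)}$. This function is decreasing, and $K=G(q)/\mu$.

The booster keeps two distributions $\mathbf w$ and $\mathbf z$, both initially uniform, and queries $\mathbf d=(1-\mu)\mathbf w+\mu\mathbf z$. Let $h$ be the response and let $a=\mathbf z\cdot\mathbf e(h)$. If $a=0$, it outputs $h$. Otherwise it takes one of two steps, which resemble the null and serious steps of bundle methods [6].

*If $a\le q+\delta$,* it gives $h$ a vote and updates $\mathbf z$ as in step 4 of Figure 1, with $b=a+\delta$. This moves $\mathbf d$ by $\mu\delta$. The factor that it contributes to (6) satisfies

$$\ln Z=-\int_a^{a+\delta}G(x)\,dx\le-\delta\,G(q+2\delta).$$

*If $a>q+\delta$,* it discards $h$ and replaces $\mathbf w$ by $\mathbf d$. This moves $\mathbf d$ by at most $\mu$. Since $\xi=\mu(q-p)$ and $V(\mathbf w)\le p$, before the replacement we have

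$$V(\mathbf d)\ge\mathbf d\cdot\mathbf e(h)-\xi\ge(1-\mu)V(\mathbf w)+\mu(p+\delta)\ge V(\mathbf w)+\mu\delta.$$

The value $V(\mathbf w)$ stays in $[0,p]$. So there are at most $p/(\mu\delta)$ steps of the second kind, and their total movement is at most $1/\delta$.

The booster stops after $n=\lfloor(\Lambda-1/\delta)/(\mu\delta)\rfloor$ steps of the first kind. Its movement is at most $\Lambda$, and it uses $O(\Lambda^{3/2})$ rounds. By (6), its training error is at most

$$\exp\big(-n\delta\,G(q+2\delta)\big)=\exp\big(-K\Lambda+O(\sqrt\Lambda)\big).\qquad∎$$
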